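# On the Limits of Rate-Splitting by a Secondary Link: No Computable Inner Bound Guarantees More Than Half of the Capacity Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primary multiple access network shares a discrete memoryless channel with a secondary link. Tadrous and Nafie used rate-splitting to obtain an inner bound on the region of secondary rates versus primary sum rates. Like time sharing, their bound always contains the capacity region scaled by one half. It is shown that one half is the best possible worst-case guarantee, for their bound and for every inner bound that an algorithm can evaluate. For each $\varepsilon>0$, a Turing machine is converted into a finite-alphabet channel and two rates $N_s,N_p$. If the machine halts, both rates are achievable simultaneously. Otherwise every achievable pair satisfies $R_s/N_s+R_p/N_p\le1+\varepsilon$. The same construction shows that it is undecidable whether the secondary receiver can decode a given primary user without reducing the primary sum capacity. The proof starts from the undecidability theorem behind the refutation of the Aldous–Lyons conjecture. The alphabet sizes are unbounded and $N_s\ll N_p$, so the factor concerns the whole region, not the unweighted sum rate. Gaussian channels are not covered.

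## I. Introduction

A secondary link is most useful when it can run at a high rate while the primary users lose nothing. The trivial alternative is for the two systems to take turns. Tadrous and Nafie [1] studied what lies between these extremes when the primary system is a two-user multiple access channel. Their secondary transmitter splits its message as in Han and Kobayashi [2], and their secondary receiver may decode one primary user. They obtained a region $\mathcal R$ of achievable pairs (secondary rate, primary sum rate). They also gave a *primary decodability condition*, under which decoding a primary user does not shrink their region.

This paper asks how far these results can be improved for general discrete memoryless channels. We obtain the following.

- The capacity region can exceed $\mathcal R$ by any factor below two, and never by more than two.
- The same worst-case loss is suffered by every computable inner bound. This includes every multi-letter extension of $\mathcal R$ whose order is computed from the channel. No algorithm for generating outer bounds guarantees a factor below two either.
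- The secondary rate available at full primary sum capacity cannot be approximated within any constant factor.
- No decidable condition is necessary and sufficient for the secondary receiver to decode a given primary user at no loss of primary sum capacity.

The Gaussian and linear deterministic versions of this network have been studied in [3]–[6], where capacity is found exactly or approximately in several regimes. For discrete channels, Nair, Xia and Yazdanpanah [7] showed that two-letter coding can strictly enlarge the Han–Kobayashi region. Undecidability is known for network coding [8], channels with memory [9], entanglement-assisted multiple access [10], and Gaussian networks with many nodes [11]. None of these results gives a multiplicative threshold for an unassisted memoryless channel with two receivers. Capacity formulas with unbounded auxiliary alphabets, such as the one sketched for interference channels in [12], are compatible with our theorem. They cannot be truncated effectively while keeping a guarantee better than one half.

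Our source of hardness is the theorem of Bowen, Chapman, Lubotzky and Vidick on subgroup tests [13], [14]. It provides only a small gap. The main work is to widen that gap to the full distance between time sharing and interference-free operation. This requires a converse for codes that use only a small fraction of the available rate.

Several tools are borrowed. The hash function follows the alternating extraction of Dziembowski and Pietrzak [15] and Dodis and Wichs [16]. Its first stage is a random non-malleable two-source function, as in Cheraghchi and Guruswami [17]. The analysis uses random pinning [18], Marton's coupling [19], and the leftover hash argument [20]. The layer-by-layer growth in Appendix D was suggested by the Kneser-type theorem for products of codes [21].

Section II defines the model, and Section III states the main theorem and its consequences. Section IV constructs and analyzes the channel. Section V treats primary decodability, and Section VI concludes. Four lemmas are proved in the appendices.

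## II. Channel Model

### A. Basic Channel Model

A channel $\omega$ has finite input alphabets $\mathcal X_1,\mathcal X_2,\mathcal X_s$, finite outputs $Y_p,Y_s$, and rational transition probabilities. It is memoryless. The three transmitters have independent uniform messages. The primary receiver decodes messages $1$ and $2$ from $Y_p^n$, and the secondary receiver decodes message $s$ from $Y_s^n$.

The capacity region $\mathcal C=\mathcal C(\omega)$ is the closure of the set of pairs $(R_s,R_p)$, with $R_p=R_1+R_2$, that are achievable with vanishing average error probability. Logarithms are binary.

The largest individual rates are
$$C_p=\max_{x_s,\;p(x_1)p(x_2)}I(X_1X_2;Y_p\mid X_s=x_s),$$
$$C_s=\max_{x_1,x_2,\;p(x_s)}I(X_s;Y_s\mid X_1=x_1,X_2=x_2).$$
Let $\mathcal T$ be the triangle with corners $(0,0)$, $(C_s,0)$ and $(0,C_p)$. Taking a constant common message and a binary time-sharing variable in [1, Theorem 2] gives $\mathcal T\subseteq\mathcal R$. Hence
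$$\mathcal T\subseteq\mathcal R\subseteq\mathcal C\subseteq[0,C_s]\times[0,C_p]\subseteq2\mathcal T. \tag{1}$$

### B. Computable Inner Bounds

An *inner bound* assigns to each channel a nonempty compact set $\mathcal I(\omega)\subseteq\mathcal C(\omega)$. It is *computable* if an algorithm, given $\omega$ and rational $\mu_s,\mu_p\ge0$, approximates $\max_{\mathcal I(\omega)}(\mu_sR_s+\mu_pR_p)$ to any requested precision. No limit is placed on running time.

Ordinary finite-letter bounds with computable cardinality bounds have this property. In particular $\mathcal R$ has it. The expressions in [1, Theorems 2 and 4] depend on the private auxiliary variable only through $X_s$, and the support lemma bounds the remaining auxiliary alphabets.

## III. Limits on the Achievable Rate Region

**Theorem 1.** *There is an algorithm that takes a Turing machine $\mathcal M$ and a rational $\varepsilon\in(0,1)$, and outputs a channel $\omega$ and positive integers $N_s,N_p$, with $C_p=N_p$, such that:*

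*(a) if $\mathcal M$ halts, then $(N_s,N_p)\in\mathcal C$;*

*(b) if $\mathcal M$ does not halt, then every $(R_s,R_p)\in\mathcal C$ satisfies*
$$\frac{R_s}{N_s}+\frac{R_p}{N_p}\le1+\varepsilon. \tag{2}$$

*The channel has $|\mathcal X_2|=1$, and $Y_p$ is a function of $X_1$.*

The proof occupies Section IV. By its last sentence, the theorem also applies to one-sided two-user interference channels.

**Corollary 1.** *Let $\mathcal I$ be a computable inner bound and let $\varepsilon\in(0,1)$. There is a channel for which $(N_s,N_p)\in\mathcal C$, while all of $\mathcal I$ satisfies (2). On this channel $\mathcal I\subseteq(1+\varepsilon)\mathcal T$, and $\mathcal C\not\subseteq\kappa\,\mathrm{conv}\,\mathcal I$ for every $\kappa<2/(1+\varepsilon)$.*

*Proof.* We may take $\varepsilon$ rational. Apply Theorem 1 with $\varepsilon/2$. For a non-halting machine, the maximum of $R_s/N_s+R_p/N_p$ over $\mathcal I$ is at most $1+\varepsilon/2$. If it exceeded $1+\varepsilon$ for every halting machine, approximating it would decide the halting problem. So some halting machine gives the required channel. The last two claims follow from $C_s\ge N_s$, $C_p=N_p$ and (2). ∎

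With (1), this shows that the worst-case ratio between $\mathcal C$ and $\mathcal R$ is exactly two. It also shows that no computable inner bound has a smaller worst-case ratio.

**Corollary 2.** *Suppose an algorithm, given $\omega$, lists rational linear inequalities that are valid on $\mathcal C(\omega)$. For each $\varepsilon\in(0,1)$ there is a channel for which all of $\mathcal C$ satisfies (2), yet $(N_s,N_p)$ satisfies every listed inequality.*

*Proof.* Otherwise $(N_s,N_p)$ would violate a listed inequality exactly when $\mathcal M$ does not halt. The non-halting machines would then be recursively enumerable. ∎

**Corollary 3.** *No algorithm approximates $\max\{R_s:(R_s,C_p)\in\mathcal C\}$ within a constant factor on all channels.*

*Proof.* This quantity is at least $N_s$ in case (a) and at most $\varepsilon N_s$ in case (b). ∎

## IV. Construction of the Channel

### A. Subgroup Tests

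Let $\mathbb F$ be the free group on a finite nonempty set $\Sigma$, with identity $e$. Let $B_r$ be the set of elements of word length at most $r$. A *test* consists of $\Sigma$, an integer $\ell\ge1$, and a family $\mathcal A$ of subsets of $B_\ell$. In a right action of $\mathbb F$ on a finite nonempty set, a point $a$ is *accepted* if $\{g\in B_\ell:a\cdot g=a\}\in\mathcal A$, and *rejected* otherwise.

**Theorem A** ([13, Theorems 7.3 and 7.4], [14, Theorem 1.1]). *From a Turing machine $\mathcal M$ one can compute a test and a rational $\lambda\in(0,1]$ with the following properties. If $\mathcal M$ halts, there are finite actions with an arbitrarily small fraction of rejected points. If it does not halt, at least a fraction $\lambda$ of the points is rejected in every finite action.*

In [13] a test is a distribution on finitely many challenges to the stabilizer of a random point. Its optimal value over finite actions is $1$ in the halting case, and at most $1-\lambda$ otherwise. The form above follows by accepting a point when it passes every challenge in the support.

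### B. Parameters

Put $\gamma=\varepsilon/12$ and $\eta=\lambda/(4|B_\ell|)$. Let $\rho=i\ell$, where $i$ is the least integer with $(1+\eta)^i>1/\gamma$. Define
$$b=|B_{4\rho}|,\qquad \delta=\frac\gamma b,\qquad \alpha=\frac{\gamma}{8b},$$
$$k=\Big\lceil\frac b{\delta\gamma^2}\Big\rceil,\qquad m=\Big\lceil\frac{4kb}{\delta\gamma^3}\Big\rceil,\qquad \Lambda=\Big\lceil\frac3\gamma\binom mk\Big\rceil.$$
The last parameter is a large integer $N$. It determines the lengths
$$\nu_l=N^{l+1}\ \ (0\le l\le2m-2),\qquad N_s=N^{2m},\qquad \nu_{2m-1}=N^{2m+1},\qquad N_p=N^{2m+2}.$$

The symbols $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$. Every such bound below is explicit and depends only on the parameters just listed, never on the code or its length. The algorithm can therefore compute a sufficiently large $N$.

### C. Inputs and Outputs

We write $x$ for the input of primary transmitter 1 and $y$ for the input of the secondary transmitter.

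A secondary letter is any map $y:B_{2\rho}\to\{0,1\}^{N_s}$. A primary letter is a map $x:B_{2\rho}\to[b]\times\{0,1\}^{N_p}$, whose values have a *color* and a *data* part. It must satisfy two conditions:

- **(L1)** For $v,v',g\in B_\rho$, the equality $x(v)=x(v')$ implies $x(vg)=x(v'g)$.
- **(L2)** For $v\in B_\rho$, we have $\{g\in B_\ell:x(vg)=x(v)\}\in\mathcal A$.

For large $N$, the two kinds of letters can be written with $bN_s$ and $bN_p$ bits.

If no primary letter exists, then $\mathcal M$ does not halt, by the construction in Section IV-D. In that case the algorithm outputs a noiseless primary bit, a constant $Y_s$, and $N_s=N_p=1$. From now on assume that a primary letter exists.

For $w\in B_\rho$, the *window* $x[w]$ is the tuple $(x(wv))_{v\in B_\rho}$, and $y[w]$ is defined likewise. Every window contains the central value $x(e)$ or $y(e)$, at the position $v=w^{-1}$.

The channel hashes a primary window $\xi$ and a secondary window $\zeta$ in layers. The first layer is a function $F(\xi,\zeta)\in\{0,1\}^N$. To specify it, put $M=2^{N^2}$. A *grid* consists of the following:

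- at most $M$ distinct primary windows $\xi_i$, and at most $M$ distinct secondary windows $\zeta_j$;
- windows $\xi_{i,r}\ne\xi_i$ and $\zeta_{j,r}$, where $r$ ranges over at most $\Lambda$ indices;
- for each $i$, a map $\Psi_i$ from tuples of $N$-bit strings indexed by $r$ to subsets of $\{0,1\}^N$ of size at most $2^{N/2}$.

The pair $(i,j)$ is a *hit* if $F(\xi_i,\zeta_j)\in\Psi_i\big((F(\xi_{i,r},\zeta_{j,r}))_r\big)$.

**Lemma 1.** *For large $N$ there is a function $F$ for which every grid has at most $(2\Lambda+1)M^2/N$ hits.*

*Proof.* See Appendix A. ∎

The algorithm finds such an $F$ by exhaustive search. Set $u_0=F(\xi,\zeta)$, and for $l=1,\dots,2m-1$ set
$$u_l=\begin{cases}\big(u_{l-1},\,f_{l,\xi}(u_{l-1})\big),& l\text{ odd},\\[2pt] \big(u_{l-1},\,f_{l,\zeta}(u_{l-1})\big),& l\text{ even}.\end{cases}$$
Here $f_{l,\xi}$ is a polynomial over $\mathrm{GF}(2^{\nu_l})$. Write $N^{(l)}=N_p$ for odd $l$ and $N^{(l)}=N_s$ for even $l$. The window is padded to $bN^{(l)}$ bits and read as the
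$$d_l=bN^{(l)}/\nu_l$$
coefficients of that polynomial. The *seed* $u_{l-1}$ has at most $2\nu_{l-1}\le\nu_l$ bits and is padded to a field element. Note that
$$\nu_{l-1}\le\nu_l/N,\qquad \nu_l\le N^{(l)}/N. \tag{3}$$

Let $z[w]$ be the last layer $u_{2m-1}$ computed from $(x[w],y[w])$, and let $z$ be the concatenation of the $z[w]$, $w\in B_\rho$. The outputs are
$$Y_p=\text{data part of }x(e),\qquad Y_s=\big(z[e],\ h,\ y(e)\oplus hz\big). \tag{4}$$
The channel draws $h$ afresh at each use, as a uniform binary matrix with $N_s$ rows. Adding one string to all data parts preserves (L1) and (L2), so $C_p=N_p$.

Thus the secondary symbol is masked by the hashes of all windows, and its receiver is shown the hash of one window. The mask can be removed if the other windows have appeared in the central position at other times. The converse shows that there is essentially no other way to remove it.

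### D. Achievability When the Machine Halts

Take an action on a finite set $\Omega$ in which at most a fraction $\beta$ of the points is rejected. Color $\Omega$ greedily with $b$ colors so that distinct points at distance at most $4\rho$ get different colors. Use the channel once for each $t\in\Omega$.

Let $\Omega_1$ be the set of $t$ for which $t\cdot B_{2\rho}$ contains no rejected point. Then $|\Omega_1|\ge(1-b\beta)|\Omega|$. The messages are strings $a_t\in\{0,1\}^{N_p}$ and $a'_t\in\{0,1\}^{N_s}$ for $t\in\Omega_1$. Set $a_t=0$ and $a'_t=0$ elsewhere. Transmit
$$x_t(v)=\big(\mathrm{color}(t\cdot v),\,a_{t\cdot v}\big),\qquad y_t(v)=a'_{t\cdot v}.$$

We have $x_t(v)=x_t(v')$ exactly when $t\cdot v=t\cdot v'$. So (L1) holds, and (L2) holds whenever $t\cdot B_\rho$ has no rejected point. At the remaining times the primary transmitter sends a fixed letter instead.

For $t\in\Omega_1$ the primary receiver observes $a_t$. Moreover $x_t[w]=x_{t\cdot w}[e]$ and $y_t[w]=y_{t\cdot w}[e]$ for every $w\in B_\rho$. Hence $z_t[w]=z_{t\cdot w}[e]$, which the secondary receiver observes. It computes $h_tz_t$ and recovers $a'_t$.

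This code makes no errors and has rates at least $(1-b\beta)(N_s,N_p)$. Letting $\beta\to0$ proves Theorem 1(a).

### E. Converse When the Machine Does Not Halt

By Fano's inequality, Theorem 1(b) follows from the next statement.

**Proposition 1.** *Suppose $\mathcal M$ does not halt and $N$ is large. For every $n$ and all independent random input words $\mathbf x,\mathbf y$ of length $n$,*
$$\frac{H(Y_p^n)}{N_p}+\frac{I(\mathbf y;Y_s^n)}{N_s}\le(1+\varepsilon)n.$$

#### 1) Preliminaries

Write $\iota(A|W)$ for the random variable $-\log\Pr(A|W)$. It does not increase when $A$ is replaced by a function of $A$. For $j>0$ we use three facts.

- **(F1)** If $\Psi$ is a set of size at most $2^a$ determined by $W$, then $\Pr[A\in\Psi,\ \iota(A|W)\ge a+j]\le2^{-j}$. The values with $\iota(\cdot|W)<a$ form such a set.
- **(F2)** $\Pr[\iota(A|W)\le\iota(A|W,G)-j]\le2^{-j}$.
- **(F3)** $\Pr[\iota(A|W,G)\le\iota(A|W)-j]\le\big(I(A;G|W)+2\big)/j$.

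The first is a counting bound. For the others, put $\Delta=\iota(A|W)-\iota(A|W,G)$. Then $\mathbb E\,2^{-\Delta}\le1$, which gives (F2) and shows that the negative part of $\Delta$ has mean below $2$. Since $\mathbb E\Delta=I(A;G|W)$, Markov's inequality gives (F3).

Introduce the following randomness, independent of everything else. Take a uniform permutation $\sigma$ of $[n]$ and a uniform $j_0\in\{1,\dots,\lceil\delta n\rceil\}$. Put
$$\tau=\sigma(j_0),\qquad P=\{\sigma(1),\dots,\sigma(j_0-1)\}.$$
Then $|P|<\delta n$, and given $P$ the time $\tau$ is uniform outside $P$.

Assign each time independently and uniformly to one of $m$ parts. Call the partition $\Theta=(D_1,\dots,D_m)$, and write $D_J=\bigcup_{j\in J}D_j$. Put
$$\Pi=(P,\tau,\Theta,\mathbf x_P,\mathbf y_P).$$
Given $\Pi$, the words $\mathbf x$ and $\mathbf y$ remain independent. Let $c_t$ be the data part of $x_t(e)$, and let $c'_t=y_t(e)$.

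**Lemma 2.** *If $(\mathbf x,\mathbf y,\Theta,W,G)$ is independent of $(\sigma,j_0)$, then*
$$I(x_\tau y_\tau;G\mid\Pi,W)\le\frac{H(G|\Theta)}{\delta n},\qquad I(x_\tau;\mathbf y\mid\Pi,W)\le\frac{I(\mathbf x;\mathbf y\mid\Theta,W)}{\delta n}.$$
*The second inequality also holds with $\mathbf x$ and $\mathbf y$ interchanged.*

*Proof.* Fix $\sigma$ and sum over $j_0$ by the chain rule. For the second inequality, first remove $\mathbf y_P$ from the conditioning. This cannot decrease the mutual information, because $\mathbf y_P$ is a function of $\mathbf y$. ∎

#### 2) Three lemmas

The first lemma says that repeating all windows leaves few free central values. It is the only place where non-halting is used.

**Lemma 3.** *Let $x_1,\dots,x_n$ be primary letters and let $T\subseteq[n]$. Suppose that for all $t\in T$ and $w\in B_\rho$ there is a time $\pi(t,w)$ with $x_t[w]=x_{\pi(t,w)}[e]$. Let $\sim$ be the equivalence relation on $[n]\times B_{2\rho}$ generated by*

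- *$(t,wv)\sim(\pi(t,w),v)$ for $t\in T$ and $w,v\in B_\rho$;*
- *$(t,v)\sim(t,v')$ whenever $x_t(v)=x_t(v')$.*

*If $\mathcal M$ does not halt, then the pairs $(t,e)$, $t\in T$, lie in at most $\gamma n$ classes.*

*Proof.* See Appendix B. ∎

The second lemma finds a short list of exceptional times. The list does not depend on the transmitted words.

**Lemma 4.** *There is a set $L=L(P,\tau,\Theta)\subseteq[n]$, with $|L|\le\Lambda$, for which the following holds with probability at least $1-4\gamma-o(1)$. Some $J\subseteq[m]$ with $|J|=k$ satisfies*
$$\iota(c_\tau\mid\Pi,\mathbf x_{D_j})\ge\iota(c_\tau|\Pi)-\gamma N_p\quad\text{for all }j\notin J, \tag{5}$$
$$\iota(c'_\tau\mid\Pi,\mathbf y_{D_J\setminus L})\ge\iota(c'_\tau|\Pi)-\gamma N_s. \tag{6}$$

*Proof.* See Appendix C. ∎

Let $u_l(t,w)$ be layer $l$ computed from $(x_t[w],y_t[w])$. Let $U_l$ be the array of these values over all $t$ and $w$, so that $H(U_l)\le2nb\nu_l$. Put
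$$U=U_{2m-2},\qquad Z=(z_t[e])_t,\qquad v_t=c'_t\oplus h_tz_t.$$
Then $H(U)=o(nN_s)$, and every $z_t$ is a function of $(\mathbf x,U)$. Define
$$K_t=\big(P,t,\Theta,\mathbf x_P,\mathbf y,U,Z,(h_{t'},v_{t'})_{t'\ne t}\big).$$
Call time $t$ *masked* if $\iota(z_t|K_t)\ge N_s$.

**Lemma 5.** *Fix $w\in B_\rho$ and $J\subseteq[m]$ with $|J|=k$. Let $\mathcal E$ be the event that (5) and (6) hold for this $J$, that*
$$\iota(c_\tau|\Pi)\ge2\gamma N_p,\qquad \iota(c'_\tau|\Pi)\ge2\gamma N_s,$$
*and that $x_\tau[w]\ne x_t[e]$ for all $t\in L$. Then $\Pr[\mathcal E,\ \tau\text{ is not masked}]=o(1)$.*

*Proof.* See Appendix D. ∎

We now bound both rates in terms of one event. Let $\mathcal B$ be the event that $\iota(c_\tau|\Pi)\ge2\gamma N_p$ and that some $w\in B_\rho$ has $x_\tau[w]\ne x_t[e]$ for all $t\in L$.

#### 3) The primary rate

Fix $P$ and $\Theta$. Let $T$ be the set of $t\notin P$ such that every window $x_t[w]$ equals $x_{t'}[e]$ for some $t'\in L(P,t,\Theta)$. We describe $Y_p^n=(c_t)_t$ in five parts.

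1. Give $\mathbf x_P$. This takes at most $\gamma nN_p$ bits.
2. Give $T$, the position of each $\pi(t,w)$ within $L(P,t,\Theta)$, and the pattern of equalities within each letter. Also give the set of $t$ with $\iota(c_t|\mathbf x_P)<2\gamma N_p$. This takes $O(n)$ bits and determines $\sim$.
3. Equivalent pairs carry equal values, so give one data string for each class containing some $(t,e)$ with $t\in T$. By Lemma 3 this takes at most $\gamma nN_p$ bits.
4. For each remaining $t$ with $\iota(c_t|\mathbf x_P)<2\gamma N_p$, give the index of $c_t$ among such values. This takes at most $2\gamma N_p+1$ bits per time.
5. Give each remaining $c_t$ in full. These are exactly the times $t\notin P$ at which $\mathcal B$ holds when $\tau=t$.

Averaging over $P$ and $\Theta$ gives
$$H(Y_p^n)\le nN_p\big(\Pr\mathcal B+4\gamma+o(1)\big). \tag{7}$$

#### 4) The secondary rate

Again fix $P$ and $\Theta$. Let $\chi_t=1$ if $t\notin P$ and $\iota(c'_t|\mathbf y_P)\ge2\gamma N_s$, and let $\chi_t=0$ otherwise. Let $G$ consist of $\mathbf y_P$, all the $\chi_t$, and the $c'_t$ with $\chi_t=0$. Then $G$ is a function of $\mathbf y$, and by (F1)
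$$H(G)\le3\gamma nN_s+n.$$

Write $\mathbf h=(h_t)_t$ and $V^0=(v_t:\chi_t=0)$. Given $(G,U,\mathbf h)$, the triple $(\mathbf x_P,Z,V^0)$ is a function of $\mathbf x$. Its information about $\mathbf y$ is therefore at most
$$I(\mathbf x;\mathbf y\mid G,U)\le I(\mathbf x;\mathbf y|U)\le H(U).$$
The chain rule now yields
$$I(\mathbf y;Y_s^n)\le H(G)+2H(U)+\sum_tI\big(\mathbf y;\chi_tv_t\ \big|\ G,U,\mathbf h,\mathbf x_P,Z,V^0,(\chi_{t'}v_{t'})_{t'<t}\big).$$
When $\chi_t=1$, both $\mathbf y$ and the conditioning variables in term $t$ are functions of $(K_t,h_t)$. So that term is at most
$$N_s\Pr[\chi_t=1]-\mathbb E\big[\chi_t\,\iota(v_t|K_t,h_t)\big].$$

The matrix $h_t$ is independent of $(K_t,z_t)$, and it maps two distinct strings to the same value with probability $2^{-N_s}$. Fix $(K_t,z_t)$ with $t$ masked. The average of $\Pr(v_t|K_t,h_t)$ over $h_t$ is then at most $2\cdot2^{-N_s}$. By Jensen's inequality, the average of $\iota(v_t|K_t,h_t)$ is at least $N_s-1$. Hence term $t$ is at most
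$$1+N_s\Pr[\chi_t=1,\ t\text{ is not masked}].$$

Now average over $P$ and $\Theta$. Suppose that $\mathcal B$ holds, that $\chi_\tau=1$, and that the conclusion of Lemma 4 holds. Then the event $\mathcal E$ of Lemma 5 holds for some pair $(J,w)$. The number of such pairs does not depend on $N$, so
$$\Pr[\chi_\tau=1,\ \tau\text{ is not masked}]\le1-\Pr\mathcal B+4\gamma+o(1).$$
Consequently
$$I(\mathbf y;Y_s^n)\le nN_s\big(1-\Pr\mathcal B+7\gamma+o(1)\big). \tag{8}$$

By (7) and (8), the left side of Proposition 1 is at most $n(1+11\gamma+o(1))$. Since $\varepsilon=12\gamma$, this proves Proposition 1 and Theorem 1. ∎

## V. Decoding a Primary Signal at No Cost

The decodability condition of [1] compares two single-letter regions. The corresponding question about all codes is the following. Let $C_p^{(1)}$ be the supremum of achievable $R_p$ when the secondary receiver must also decode message $1$. When is $C_p^{(1)}=C_p$?

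**Theorem 2.** *No algorithm distinguishes discrete memoryless channels with $C_p^{(1)}=C_p$ from those with $C_p^{(1)}\le C_p-1$. This holds even when the secondary transmitter has a single input letter.*

*Proof.* Use the construction with $\varepsilon=1/2$. If no letter satisfies (L1) and (L2), we already know that $\mathcal M$ does not halt. Otherwise let transmitter 1 send $y$ and let transmitter 2 send $x$. Keep $Y_s$ as in (4), and let the primary receiver observe both $y(e)$ and the data part of $x(e)$. Then $C_p=N_p+N_s$.

If $\mathcal M$ halts, the code of Section IV-D gives $C_p^{(1)}=C_p$.

If it does not halt, Fano's inequality and the independence of $\mathbf x$ and $\mathbf y$ bound $nR_2$ by $H((c_t)_t)$ and $nR_1$ by $I(\mathbf y;Y_s^n)$, up to terms negligible compared with $n$. Proposition 1 gives $R_1/N_s+R_2/N_p\le3/2$. Since $R_2\le N_p$ and $N_s\le N_p$,
$$R_1+R_2\le N_p+N_s/2\le C_p-1.$$
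An algorithm as in the statement would therefore decide the halting problem. ∎

## VI. Conclusion

For discrete memoryless channels, the rate-splitting region of [1] is always within a factor of two of the capacity region. That factor is tight, and no computable inner bound has a better worst-case guarantee. The operational version of primary decodability has no decidable characterization.

The channels used here have very large alphabets and very unequal rates. The argument does not settle the corresponding questions for fixed alphabets or Gaussian channels, nor the best factor for the unweighted sum $R_s+R_p$.

## Appendix A: Proof of Lemma 1

Choose the values of $F$ independently and uniformly, and fix a grid. Draw an arc from $i$ to $i'$ if $\xi_{i'}=\xi_{i,r}$ for some $r$. This directed graph has no loops and has out-degree at most $\Lambda$. It therefore has a proper coloring with $2\Lambda+1$ colors.

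Fix a color class $I$, and condition on all values $F(\xi,\cdot)$ with $\xi\notin\{\xi_i:i\in I\}$. The target sets for the pairs $(i,j)$ with $i\in I$ are now fixed. The values $F(\xi_i,\zeta_j)$ remain independent and uniform, and each is a hit with probability at most $2^{-N/2}\le1/(2N)$. By Hoeffding's inequality, the class has more than $M^2/N$ hits with probability at most $\exp(-M^2/(2N^2))$.

The logarithm of the number of grids is
$$O\big(M(N_p+2^{(\Lambda+1)N})\big)=o(M^2/N^2).$$
A union bound over grids and color classes completes the proof. ∎

## Appendix B: Proof of Lemma 3

Replace each value $x_t(v)$ by the class of $(t,v)$. Equivalent pairs carried equal values, and equal values within a letter are equivalent. So the equalities within each letter are unchanged, and (L1) and (L2) still hold. The identities $x_t[w]=x_{\pi(t,w)}[e]$ also still hold.

For $r,r'\le\rho$ define
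$$a_r(t,w)=(x_t(wv))_{v\in B_r},\qquad \Omega(r,r')=\{a_r(t,w):t\in T,\ w\in B_{r'}\}.$$
The size of $\Omega(r,r')$ is nondecreasing in both arguments. It is at most $n$, because each element is a restriction of some $x_{t'}[e]$.

Suppose that $|\Omega(0,0)|>\gamma n$. By the choice of $\rho$, some $r\in\{0,\ell,\dots,\rho-\ell\}$ satisfies
$$|\Omega(r+\ell,r+\ell)|\le(1+\eta)\,|\Omega(r,r)|.$$
Put $\Omega^-=\Omega(r,r)$, $\Omega=\Omega(r,r+\ell)$ and $\Omega^+=\Omega(r+\ell,r+\ell)$. Then $\Omega^-\subseteq\Omega$ and $|\Omega\setminus\Omega^-|\le\eta|\Omega|$.

Restriction maps $\Omega^+$ onto $\Omega$. Call an element of $\Omega$ *rigid* if it has exactly one preimage. The non-rigid elements have at most $2(|\Omega^+|-|\Omega|)\le2\eta|\Omega|$ preimages in total.

For a generator $s$, consider the pairs $(a_r(t,w),a_r(t,ws))$ with $t\in T$, with $w,ws\in B_{r+\ell}$, and with both entries rigid. Either entry determines the other, since its unique preimage contains the other. These pairs thus form a partial injection of $\Omega$. Extend it to a permutation. Doing so for each generator defines a right action of $\mathbb F$ on $\Omega$.

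For each $a\in\Omega^-$ fix a representation $a=a_r(t,w)$ with $w\in B_r$. Call $a$ *good* if $a_r(t,wg)$ is rigid for every $g\in B_\ell$. For fixed $g$, the map $a\mapsto a_{r+\ell}(t,wg)\in\Omega^+$ is injective, because the image contains $a$ at a fixed location. Hence at most $2\eta|B_\ell||\Omega|$ elements of $\Omega^-$ are not good.

Let $a$ be good and let $g\in B_\ell$. Following a reduced word for $g$ letter by letter gives $a\cdot g=a_r(t,wg)$. By (L1), this equals $a$ exactly when $x_t(wg)=x_t(w)$. By (L2), $a$ is accepted.

The fraction of rejected points is therefore at most $\eta+2\eta|B_\ell|<\lambda$. This contradicts Theorem A. ∎

## Appendix C: Proof of Lemma 4

Let $\mu_p$ be the law of a random subset of $[n]$ containing each element independently with probability $p$. Take $p=k/m$, which is at most $1/4$.

### A. A Coupling Bound

We claim that if a family $\mathcal G$ of subsets of $[n]$ has $\mu_{2p}(\mathcal G)\ge1/2$, then
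$$\mathbb E_{D\sim\mu_p}\ \min_{V\in\mathcal G}|D\setminus V|\le3. \tag{9}$$

Let $V$ have the law $\mu_{2p}$ conditioned on $\mathcal G$. Let $q_t$ be the conditional probability that $t\in V$, given $V\cap[t-1]$. With binary relative entropy $d$ in nats, the chain rule gives
$$\sum_t\mathbb E\,d(q_t\|2p)\le\ln2.$$
If $q_t<p$, then $d(q_t\|2p)\ge d(p\|2p)\ge p(1-\ln2)$.

Generate $D$ and $V$ sequentially, comparing one uniform variable at time $t$ with $p$ and with $q_t$. Then
$$\mathbb E|D\setminus V|\le p\sum_t\Pr[q_t<p]\le\frac{\ln2}{1-\ln2}<3.$$

### B. The List $L$

For fixed $(P,\tau)$ put $g(D)=I(c'_\tau;\mathbf y_D\mid\mathbf y_P)$, which is nondecreasing in $D$. Let
$$\mathcal G=\{D:g(D)\le\gamma^2N_s\}.$$
By Lemma 2, the mean of $g(D)$ over $(P,\tau)$ and an independent $D\sim\mu_{2p}$ is at most $2pbN_s/\delta$. By Markov's inequality, $\mu_{2p}(\mathcal G)<1/2$ has probability at most $4pb/(\delta\gamma^2)\le\gamma$.

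Suppose $\mu_{2p}(\mathcal G)\ge1/2$. For each $J$ of size $k$, the set $D_J$ has law $\mu_p$. Choose $V_J\in\mathcal G$ minimizing $|D_J\setminus V_J|$, and let $L=\bigcup_J(D_J\setminus V_J)$. By (9), $|L|>\Lambda$ has probability at most $\gamma$.

In either exceptional case set $L=\emptyset$. Outside these cases $D_J\setminus L\subseteq V_J$, and so
$$g(D_J\setminus L)\le\gamma^2N_s\quad\text{for every }J\text{ of size }k. \tag{10}$$

### C. The Set $J$

Lemma 2 gives $I(c_\tau;\mathbf x_{D_j}|\Pi)\le bN_p/(m\delta)$ for each $j$. By (F3), the expected number of indices $j$ violating the inequality in (5) is at most $b/(\delta\gamma)+o(1)$. More than $k$ indices violate it with probability at most $\gamma+o(1)$.

Otherwise let $J$ be the first $k$-element set containing all the violating indices. This $J$ depends only on $(P,\tau,\Theta,\mathbf x)$, which is independent of $\mathbf y$. Condition on these variables and assume (10). By (F3), inequality (6) fails with probability at most
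$$\frac{\gamma^2N_s+2}{\gamma N_s}=\gamma+o(1).$$
The four exceptional probabilities add up to at most $4\gamma+o(1)$. ∎

## Appendix D: Proof of Lemma 5

We say that a statement holds *almost always* if the probability that $\mathcal E$ holds and the statement fails is $o(1)$.

Let $\mathbf s_l=\mathbf x$ for odd $l$ and $\mathbf s_l=\mathbf y$ for even $l$. Put $D'_l=D_j$ if $l=2j-1$ and $j\notin J$, and put $D'_l=\emptyset$ otherwise. Define
$$E_0=D_J,\qquad E_l=E_{l-1}\cup D'_l.$$
Then $E_{2m-1}=[n]$. Write $u_l^*=u_l(\tau,w)$ and $u_l(E)=(u_l(t,e))_{t\in E}$, and let $U_{-1}$ be empty.

We prove by induction on $l$ that, almost always,
$$\iota\big(u_l^*\ \big|\ \Pi,\ \mathbf s_{l+1},\ U_{l-1},\ u_l(E_l)\big)\ge\alpha\nu_l. \tag{11}$$
In words, the hash of the chosen window stays unpredictable given the central hashes on a growing set of times.

### A. The First Layer

Let $\Gamma=(\Pi,\mathbf y_{D_J\setminus L})$. Given $\Gamma$, the set $L$ is fixed and the words $\mathbf x,\mathbf y$ are independent.

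Let $\Psi$ be the set of values of $u_0^*$ with $\iota(\cdot\mid\Pi,\mathbf x,u_0(E_0))<N/2$. It has size at most $2^{N/2}$, and it is a function of $(\Gamma,\mathbf x,u_0(L))$.

The event $\mathcal E$ implies two conditions, one on each word:

- $\iota(c_\tau|\Gamma)\ge\gamma N_p$, and $x_\tau[w]\ne x_t[e]$ for all $t\in L$;
- $\iota(c'_\tau|\Gamma)\ge\gamma N_s$.

Fix $\Gamma$. Draw $M$ independent copies of $\mathbf x$ and $M$ independent copies of $\mathbf y$ from their conditional laws. Keep the copies that meet the respective condition.

Except with probability $2M^22^{-\gamma N_s}=o(1)$, the kept copies of each word have distinct central values at time $\tau$. Their windows at $(\tau,w)$ are then distinct as well. These windows, the windows at $(t,e)$ for $t\in L$, and the sets $\Psi$ form a grid. By Lemma 1, at most a fraction $(2\Lambda+1)/N$ of the $M^2$ pairs are kept and have $u_0^*\in\Psi$.

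Each pair has the conditional law of $(\mathbf x,\mathbf y)$. Taking expectations gives $\Pr[\mathcal E,\ u_0^*\in\Psi]=o(1)$, which proves (11) for $l=0$.

### B. The Inductive Step

Assume (11) for $l-1$. Let $\xi$ be the window of $\mathbf s_l$ at $(\tau,w)$, and put
$$W=\big((\mathbf s_l)_{D'_l},\ u_l(E_{l-1})\big).$$
Since $J$ is fixed, $W$ does not depend on $(\sigma,j_0)$, so Lemma 2 applies to it.

*Step 1: the window is unpredictable.* On $\mathcal E$, the central value in $\xi$ ($c_\tau$ or $c'_\tau$) has $\iota(\cdot\mid\Pi,(\mathbf s_l)_{D'_l})\ge\gamma N^{(l)}$. When $D'_l\neq\emptyset$, this uses (5). By Lemma 2 and (3), revealing $u_l(E_{l-1})$ gives at most $2\nu_l/\delta=o(N^{(l)})$ further bits of information about that value. By (F3), almost always
$$\iota(\xi|\Pi,W)\ge\gamma N^{(l)}/2. \tag{12}$$

*Step 2: few seeds give a predictable output.* Let $\Psi$ be the set of values of $u_l^*$ with $\iota(\cdot|\Pi,W)<2\alpha\nu_l$. Call a seed $v$ *bad* for $\xi$ if $(v,f_{l,\xi}(v))\in\Psi$.

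By interpolation, a window with at least $d_l$ bad seeds is determined by $d_l$ elements of $\Psi$. The number of such windows is at most
$$|\Psi|^{d_l}\le2^{2\alpha bN^{(l)}}=2^{\gamma N^{(l)}/4}.$$
By (12) and (F1), almost always $\xi$ has fewer than $d_l$ bad seeds.

*Step 3: the actual seed is not bad.* The set of bad seeds is a function of $(\Pi,W,\xi)$, hence of $(\Pi,\mathbf s_l,u_{l-1}(E_{l-1}))$. All of these are conditioned on in (11) for $l-1$. Since $\log d_l=O(\log N)$ and $\nu_{l-1}\ge N$, fact (F1) shows that almost always $u_{l-1}^*$ is not bad. Thus, almost always,
$$\iota(u_l^*|\Pi,W)\ge2\alpha\nu_l. \tag{13}$$

*Step 4: revealing all seeds and the other word costs little.* Given $U_{l-1}$, the variable $W$ is a function of $\mathbf s_l$ and $\Theta$. Therefore
$$I(\mathbf x;\mathbf y\mid\Theta,W,U_{l-1})\le I(\mathbf x;\mathbf y\mid U_{l-1})\le H(U_{l-1}).$$
Given $U_{l-1}$ and $\tau$, the value $u_l^*$ is a function of the letter of $\mathbf s_l$ at time $\tau$. Both parts of Lemma 2, together with (3), now give
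$$I(u_l^*;U_{l-1},\mathbf s_{l+1}\mid\Pi,W)\le\frac{2H(U_{l-1})}{\delta n}=o(\nu_l).$$
By (13) and (F3), almost always
$$\iota(u_l^*\mid\Pi,W,U_{l-1},\mathbf s_{l+1})\ge\tfrac32\alpha\nu_l.$$
Finally, $u_l(E_l)$ is a function of $(\Theta,W,U_{l-1})$. So (F2) yields (11) for $l$.

### C. The Remaining Channel Outputs

For $l=2m-1$, inequality (11) shows that, almost always,
$$\iota(z_\tau\mid\Pi,\mathbf y,U,Z)\ge\iota(z_\tau[w]\mid\Pi,\mathbf y,U,Z)\ge\alpha NN_s.$$
The matrices $\mathbf h$ are independent of the input words, and $H((v_t)_t)\le nN_s$. Lemma 2 therefore gives
$$I\big(z_\tau;(h_t,v_t)_{t\ne\tau}\ \big|\ \Pi,\mathbf y,U,Z\big)\le I\big(x_\tau;(v_t)_t\ \big|\ \Pi,\mathbf y,U,Z,\mathbf h\big)\le N_s/\delta.$$
By (F3), almost always $\iota(z_\tau|K_\tau)\ge\alpha NN_s/2\ge N_s$. Hence $\tau$ is masked. ∎
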